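# SplitPaD: Split Parallel Deflation for Instance-Optimal Learning of Linear Matrix Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximating a black-box matrix from a linear family $\mathcal L$ requires some number of matrix–vector products. Existing results give a worst-case bound in terms of $q=\dim\mathcal L$, or treat particular families such as sparsity patterns. We determine this number for *every* linear family and *every* accuracy $\varepsilon$, up to a logarithmic term and a constant rescaling of $\varepsilon$. The answer is a geometric parameter $w$, the *split width*. We prove that every randomized adaptive algorithm needs $\Omega(w)$ products. We then present SplitPaD (Split Parallel Deflation), which uses $O(w+(1+\varepsilon w)\log 2q)$ non-adaptive products. It updates all $q$ coefficients at once against a residual built from their latest estimates, and it is *self-correcting*: replaying the same products removes the initialization error entirely. The logarithm cannot be dropped. For sparsity patterns the width has a combinatorial formula, which gives the dependence on $\varepsilon$ for each pattern.

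## 1 Introduction

Jacobians, Hessians and solution operators are often available only through products $x\mapsto Ax$ and $y\mapsto A^\top y$. A common first step is to replace $A$ by an explicit matrix from a linear family $\mathcal L$, such as the banded matrices, the Toeplitz matrices, or the span of a dictionary of operators. Products dominate the cost, so the basic question is: how many does a given family need?

Two kinds of answer are known. Amsel et al. [2] show that about $\sqrt q$ products suffice for any $q$-dimensional family. This can be far from the truth for a particular family: diagonal matrices have $q=n$ and need $O(1)$ products at constant accuracy. Musco and Ramesh [10] give a nearly instance-optimal answer when $\mathcal L$ is a sparsity pattern, in terms of the pattern's degeneracy. That notion is defined by eliminating rows and columns one after another, and a general subspace has no such elimination order.

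**Key insight: self-correction replaces the elimination order.** Su, Liao and Kyrillidis [14] observe that components need not be extracted in sequence. If each is refitted against a target rebuilt from the latest estimates, early errors disappear. We apply this to the coefficients of a basis of $\mathcal L$. One round then only has to *contract* the error. The contraction rate is governed by how well the work can be split between products with $A$ and products with $A^\top$.

The main difficulty is the converse. We show that a good split can be extracted from *any* successful algorithm, however it chooses its queries.

**Contributions.**

- **C1. SplitPaD algorithm** (Algorithm 1). A non-adaptive parallel deflation method for an arbitrary linear family.
- **C2. Theoretical guarantees.** Upper and lower bounds in terms of the split width, for each family and each accuracy (Theorem 1). To our knowledge this is the first instance-wise characterization for general linear families. At constant accuracy, a semidefinite program computes the width up to a constant (Proposition 3).
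- **C3. Consequences and sharpness.** An accuracy-dependent formula for every sparsity pattern (Corollary 4), and families for which the logarithm is necessary (Proposition 5).

**Related work.**

*Deflation-based methods.* Parallel deflation was analyzed for PCA in [9] and for bilinear regression in [14], from which we take the idea of self-correction. There, each worker depends only on its predecessors and contraction is assumed. Here all workers interact, and contraction comes from the design of the measurements.

*Sparse matrices.* Probing, substitution and two-sided coloring methods go back to [4, 13, 3]. Amsel et al. [1] show that $O(s/\varepsilon)$ products suffice with $s$ entries per row, and that this is optimal when all rows and columns have $\Theta(s)$ entries. The closest earlier result is [10]: for a pattern of degeneracy $d$, at constant accuracy, $\widetilde O(d)$ products suffice and $\Omega(d)$ are necessary.

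*General families and tools.* Exact recovery in linear families is studied in [5], and approximation in [2]. Our estimates are of Hutchinson type [6]. The splitting lemma is a finite-dimensional form of a row-plus-column decomposition due to Pisier [12], which extends a lemma of Varopoulos. Removing adaptivity through Gaussian priors is classical in information-based complexity [11, 15]. Our balancing lemma is inspired by the Kiefer–Wolfowitz theorem [7] and Tyler's fixed-point equation [16].

## 2 Background and Problem Setup

**Linear families.** Let $\mathbb M=\mathbb R^{n_1\times n_2}$ with the Frobenius inner product. Let $\mathcal L\subseteq\mathbb M$ have orthonormal basis $B_1,\dots,B_q$, with $q\ge1$, and let $\Pi$ be the orthogonal projection onto $\mathcal L$. Put $\mathrm{OPT}=\|A-\Pi A\|_F$.

For $\varepsilon>0$, let $\mathrm{mv}(\mathcal L,\varepsilon)$ be the least $m$ for which some randomized adaptive algorithm uses at most $m$ products with $A$ or $A^\top$ and, for every $A\in\mathbb M$, returns $\hat A\in\mathcal L$ satisfying

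$$\|A-\hat A\|_F^2\le(1+\varepsilon)\,\mathrm{OPT}^2\qquad\text{with probability at least }2/3.$$

**Notation.** *Projector* means orthogonal projector, and $P^\perp=I-P$. We write $F\otimes F'$ for the map $G\mapsto FGF'^\top$. The operator and Hilbert–Schmidt norms of a linear map are $\|\cdot\|$ and $\|\cdot\|_{HS}$. Every linear $T:\mathbb M\to\mathcal L$ has the form $TA=\sum_i\langle G_i,A\rangle B_i$, and

$$\|T(F\otimes F')\|_{HS}^2=\sum_i\|F^\top G_iF'\|_F^2. \tag{1}$$

This quantity is linear and monotone in each of $FF^\top$ and $F'F'^\top$.

**Designs and split width.** An *$\varepsilon$-design* is a triple $(T,U,V)$. Here $T:\mathbb M\to\mathcal L$ is linear, equals the identity on $\mathcal L$, and satisfies $\|T-\Pi\|^2\le\varepsilon$. The projectors $U$ on $\mathbb R^{n_1}$ and $V$ on $\mathbb R^{n_2}$ mark directions that will be read exactly. The *density* of what remains is

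$$\delta(T,U,V)=\max_{P\preceq U^\perp,\ Q\preceq V^\perp}\ \frac{\|T(P\otimes Q)\|_{HS}^2}{\operatorname{rk}P+\operatorname{rk}Q},$$

where $P,Q$ range over projectors and $0/0=0$. The *split width* is

$$w(\mathcal L,\varepsilon)=\min_{\varepsilon\text{-designs}}\Big\{\operatorname{rk}U+\operatorname{rk}V+\frac{\delta(T,U,V)}{\varepsilon}\Big\}.$$

The minimum is attained by compactness. For a sparsity pattern with $T=\Pi$ and coordinate projectors $P,Q$, the ratio defining $\delta$ is the number of edges per vertex in a subgraph of the pattern.

**Error decomposition.** For any design and any $\hat A\in\mathcal L$,

$$\|A-\hat A\|_F^2=\mathrm{OPT}^2+\big\|\underbrace{(\Pi A-TA)}_{\text{design bias}}+\underbrace{(TA-\hat A)}_{\text{deflation error}}\big\|_F^2. \tag{2}$$

Since $T-\Pi$ vanishes on $\mathcal L$, the bias has norm at most $\sqrt\varepsilon\,\mathrm{OPT}$. Consequently $\|A-TA\|_F^2\le(1+\varepsilon)\mathrm{OPT}^2$ and $\|T\|^2\le1+\varepsilon$.

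### 2.1 Assumptions

The family $\mathcal L$ is known, arithmetic is exact, and algorithms are measurable. Nothing is assumed about $A$. The letters $c,C$ denote positive absolute constants.

## 3 SplitPaD: The Algorithm

**Splitting the work.** Fix an $\varepsilon$-design of density $\delta$. Lemma 6 provides matrices $R_i,C_i$ with

$$U^\perp G_iV^\perp=R_i+C_i,\qquad \Big\|\sum_iR_iR_i^\top\Big\|+\Big\|\sum_iC_i^\top C_i\Big\|\le2\delta. \tag{3}$$

Put $G_i^0=UG_i+U^\perp G_iV$, so that $G_i=G_i^0+R_i+C_i$. Worker $i$ evaluates the first part exactly, the second from products with $A$, and the third from products with $A^\top$.

**Algorithm 1: Split Parallel Deflation**

1. Set $L=\lceil\log_{16}(48q)\rceil$. Set $m_\ell=\lfloor64\delta\rfloor+1$ for $\ell<L$, and $m_L=\lfloor64\delta+4\delta/\varepsilon\rfloor+1$.
2. Draw $\Omega_\ell\in\mathbb R^{n_2\times m_\ell}$ and $\Psi_\ell\in\mathbb R^{n_1\times m_\ell}$ with independent $\mathcal N(0,1/m_\ell)$ entries.
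3. Query $UA$, $AV$, and all $A\Omega_\ell$ and $A^\top\Psi_\ell$. Set $a_1=\dots=a_q=0$.
4. Repeat the following *cycle*. For $\ell=1,\dots,L$, let $E=A-\sum_ja_jB_j$ and update all $i$ in parallel:
$$a_i\leftarrow a_i+\langle G_i^0,E\rangle+\langle R_i,E\Omega_\ell\Omega_\ell^\top\rangle+\langle C_i,\Psi_\ell\Psi_\ell^\top E\rangle.$$
5. Return the limit $\hat A$ of $\sum_ia_iB_i$ over complete cycles, or $0$ if there is none.

**Replay.** Step 4 makes no new queries, because $A-E$ is known explicitly. A cycle is an affine map on $\mathbb R^q$. When it contracts, its limit is found by one linear solve.

## 4 Theoretical Guarantees

**Scope.** We count products with $A$ and $A^\top$. The design depends only on $(\mathcal L,\varepsilon)$ and costs no products. Proofs are in Appendix B.

**Main Result.**

**Theorem 1 (Query complexity of a linear family).** *For every $\mathcal L$ and every $\varepsilon>0$, with $w=w(\mathcal L,\varepsilon)$,*

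$$\mathrm{mv}(\mathcal L,\varepsilon/100)\ \ge\ \frac{w}{632},\qquad\quad \mathrm{mv}(\mathcal L,41\varepsilon)\ \le\ C\big(w+(1+\varepsilon w)\log2q\big).$$

*Algorithm 1 attains the upper bound non-adaptively.*

*Remark (Interpretation).* Let $\varepsilon\le1$. Suppose some algorithm, tailored to $\mathcal L$ in any way, reaches accuracy $\varepsilon$ with $m$ products. Then SplitPaD reaches accuracy $O(\varepsilon)$ with $O(m\log2q)$ products. If also $\varepsilon\le1/\log 2q$, it needs only $O(m+\log2q)$.

**Self-Correction.** Finitely many rounds leave an error proportional to $\|A\|_F$, which may be much larger than $\mathrm{OPT}$. Replay removes this error.

**Proposition 2 (Self-correction).** *For any $\varepsilon$-design, a cycle maps the deflation error $e$ to $Me+z$, where $M$ does not depend on $A$ and*

$$\Pr\big(\|M\|\le\tfrac12\big)\ge\tfrac{11}{12},\qquad \mathbb E\|z\|_F^2\le\tfrac{16}9\,\varepsilon\,\mathrm{OPT}^2.$$

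*When $\|M\|\le\frac12$, the error converges geometrically from any initialization to a limit of norm at most $2\|z\|_F$.*

**Computing the Design.** Let $\sigma(\mathcal L,\varepsilon)$ be the minimum of $\|\sum_iR_iR_i^\top\|+\|\sum_iC_i^\top C_i\|$ over all $R_i,C_i$ for which $G_i=R_i+C_i$ defines an $\varepsilon$-design $(T,0,0)$. This is a semidefinite program of polynomial size.

**Proposition 3.** $\ \frac\varepsilon2\,w(\mathcal L,\varepsilon)\le\sigma(\mathcal L,\varepsilon)\le16(1+\varepsilon)\,w(\mathcal L,\varepsilon)$.

For constant $\varepsilon$, this program therefore gives the width up to a constant, together with a design and a split attaining it.

## 5 Examples

### 5.1 Sparsity Patterns

View a nonempty pattern $S\subseteq[n_1]\times[n_2]$ as a bipartite graph, and let $\mathcal L_S$ be the matrices supported on it. The *degeneracy* of a graph is the largest minimum degree of a subgraph. Let $d_h$ be the least degeneracy obtainable by deleting at most $h$ vertices.

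**Corollary 4.** *For $0<\varepsilon\le1$, put $D=\min_{h\ge0}\{h+d_h/\varepsilon\}$. Then*

$$cD\le\mathrm{mv}(\mathcal L_S,\varepsilon)\le C\big(D+d_0\log 2|S|\big).$$

Degeneracy alone thus does not determine the dependence on $\varepsilon$. For large $n$, a band of width $k$ and a set of $k$ full rows both have degeneracy $\Theta(k)$. Their values of $D$ are $\Theta(k/\varepsilon)$ and $\Theta(k)$.

### 5.2 Dense Families

Suppose each $B_i$ is a multiple of an $n\times n$ orthogonal matrix, as for circulants or spans of real Pauli strings. Then $\sum_iB_iB_i^\top=(q/n)I$, so $\delta(\Pi,0,0)\le q/n$. At constant accuracy, $O((1+q/n)\log 2q)$ products suffice, even if the family has no zero entries in common.

### 5.3 Necessity of the Logarithm

**Proposition 5.** *For each integer $a\ge1$ there are families of arbitrarily large dimension $q$ such that, for every $\varepsilon>0$,*

$$w(\mathcal L,\varepsilon)\le\frac{2a}\varepsilon\qquad\text{and}\qquad \mathrm{mv}(\mathcal L,\varepsilon)\ge\frac{a\ln q}{2\ln(e(a+1))}.$$

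For $a=1$ and constant $\varepsilon$, this matches the upper bound of Theorem 1.

## 6 Discussion and Conclusion

One strategy is nearly optimal for every linear family: read a few directions exactly, probe the rest with Gaussian vectors from both sides, and let the coefficients correct each other. Its cost is the split width, and every other algorithm pays that cost too.

**Limitations and future work.** The two sides of Theorem 1 differ by a constant factor in $\varepsilon$ and by the logarithmic term. We do not characterize which families need that term. For $\varepsilon=o(1)$ we do not give a polynomial-time method for finding the best $U,V$; the semidefinite program can lose a factor $O(1/\varepsilon)$. Finite precision and nonlinear families are not treated.

## Appendix A. Background Results

**(F1)** For a standard Gaussian vector $g$, the form $g^\top Hg$ has mean $\operatorname{tr}H$ and variance at most $2\|H\|_F^2$.

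**(F2)** If $Z$ is Gaussian with covariance $\Gamma$, then for every point $x$ and every $s>0$,
$$\mathbb Ee^{-s\|Z-x\|^2}\le\det(I+2s\Gamma)^{-1/2}\le(1+2s\operatorname{tr}\Gamma)^{-1/2}.$$

**(F3)** Suppose a deterministic algorithm makes adaptive linear measurements of a Gaussian vector. The conditional law given the transcript is the Gaussian law obtained by treating those measurements as fixed in advance [15]. This follows by induction, since each measurement is determined by the earlier answers.

**(F4)** Let $f(x,y)$ be continuous, convex in $x$ on a convex set, and concave in $y$ on a compact convex set. Then $\inf_x\max_yf=\max_y\inf_xf$ [8].

## Appendix B. Complete Proofs

Call a linear map $W:\mathbb M\to\mathcal L$ an *$m$-query map* if there are matrices $Y,X$, each with at most $m$ linearly independent columns, such that $WA=0$ whenever $Y^\top A=0$ and $AX=0$.

### B.1 Supporting Lemmas

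**Lemma 6 (Splitting).** *Every design of density $\delta$ admits a split (3).*

*Proof.* Regard $G_i'=U^\perp G_iV^\perp$ as a matrix on the ranges of $U^\perp$ and $V^\perp$. The quantity to be minimized is the maximum of
$$f=\sum_i\operatorname{tr}(R_i^\top\rho R_i)+\sum_i\operatorname{tr}(C_i\rho'C_i^\top)$$
over positive semidefinite $\rho,\rho'$ of trace one on these ranges. The minimum is attained by coercivity. By (F4), it suffices to find a split with $f\le2\delta$ for each fixed pair $\rho,\rho'$.

Work in eigenbases of $\rho$ and $\rho'$, with eigenvalues $\rho_u$ and $\rho'_v$. Give entry $(u,v)$ of $G_i'$ to $R_i$ if $\rho_u\le\rho_v'$, and to $C_i$ otherwise. Let $P_\theta,Q_\theta$ be the spectral projectors of $\rho,\rho'$ for eigenvalues above $\theta$. By (1),
$$f=\sum_{i,u,v}\min(\rho_u,\rho_v')(G_i')_{uv}^2=\int_0^\infty\|T(P_\theta\otimes Q_\theta)\|_{HS}^2\,d\theta\le\delta\int_0^\infty(\operatorname{rk}P_\theta+\operatorname{rk}Q_\theta)\,d\theta=2\delta.\qquad\blacksquare$$

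**Lemma 7 (Linearization).** *If $\mathrm{mv}(\mathcal L,\varepsilon)\le m$, there is a finitely supported random $m$-query map $W$, always equal to the identity on $\mathcal L$, such that*
$$\mathbb E\|(W-\Pi)A\|_F^2\le100\,\varepsilon\,\|A-\Pi A\|_F^2\qquad\text{for all }A.$$

*Proof.* *Step 1 (One prior).* Fix a covariance $\Sigma$ of trace one on $\mathcal L^\perp$. Let $A=S+N$, where $S\sim\mathcal N(0,\lambda I)$ on $\mathcal L$ with $\lambda=6000\varepsilon$, and $N\sim\mathcal N(0,\Sigma)$ is independent of $S$. (If $\mathcal L^\perp=0$, take $N=0$ and omit Step 3.)

Success means $\|\hat A-S\|_F^2\le\varepsilon\|N\|_F^2$. By Markov's inequality, $\|\hat A-S\|_F^2\le6\varepsilon$ with probability at least $1/2$. Fix a random seed and a transcript for which the conditional probability is at least $1/2$. Let $Y,X$ be bases of the spans of its left and right queries.

By (F3), $S$ is conditionally Gaussian, with some covariance $\Gamma$. Applying (F2) with $s=1/(12\varepsilon)$ gives $\frac12e^{-1/2}\le(1+\operatorname{tr}\Gamma/(6\varepsilon))^{-1/2}$. Hence $\operatorname{tr}\Gamma\le60\varepsilon$.

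*Step 2 (Exactness).* For these fixed $Y,X$, the conditional mean of $S$ given $(Y^\top A,AX)$ is $W_0A$ for an $m$-query map $W_0$. Its mean squared error is
$$\lambda\,\|W_0|_{\mathcal L}-I\|_{HS}^2+\mathbb E\|W_0N\|_F^2=\operatorname{tr}\Gamma\le60\varepsilon.$$
Thus $\|W_0|_{\mathcal L}-I\|\le1/10$. The $m$-query map $W=(W_0|_{\mathcal L})^{-1}W_0$ is the identity on $\mathcal L$ and satisfies $\mathbb E\|WN\|_F^2\le75\varepsilon$.

*Step 3 (All inputs).* Let $\mathcal C$ be the convex hull of the operators $(W|_{\mathcal L^\perp})^*(W|_{\mathcal L^\perp})$, over all $m$-query maps that are the identity on $\mathcal L$. Suppose $\mathcal C$ misses the open convex set $\{H:H\prec100\varepsilon I\}$. A separating functional must be positive semidefinite, so we can normalize it to a covariance $\Sigma$ of trace one. Then $\operatorname{tr}(H\Sigma)\ge100\varepsilon$ on $\mathcal C$, contradicting Step 2.

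Some finite convex combination is therefore below $100\varepsilon I$. The claim follows from $(W-\Pi)A=W(A-\Pi A)$. $\blacksquare$

For $\rho\succ0$ and $Y$ with at most $m$ independent columns, define
$$K_Y(\rho)=Y(Y^\top\rho Y)^{-1}Y^\top,$$
with $K_Y=0$ if $Y$ is empty. This matrix decreases as $\rho$ increases in the semidefinite order, and $\operatorname{tr}(\rho K_Y(\rho))\le m$.

**Lemma 8 (Balancing).** *Let $Y$ be random and finitely supported, with at most $m$ independent columns, where $m\ge1$. For every $\eta>0$ there is $\rho_0\succeq0$ such that $K=\mathbb EK_Y(\rho_0+\eta I)$ satisfies:*

1. $\operatorname{tr}\rho_0\le1$;
2. $\|K^{1/2}\rho_0K^{1/2}\|\le1/16$;
3. *at most $16m$ eigenvalues of $K$ exceed $2m$.*

*Proof.* Let $\varphi(\kappa)=0$ for $\kappa\le m$, and $\varphi(\kappa)=\min(1,\kappa/m-1)/(16\kappa)$ for $\kappa>m$. The map $\rho\mapsto\varphi(\mathbb EK_Y(\rho+\eta I))$ is continuous from $\{0\preceq\rho\preceq I\}$ to itself. Brouwer's theorem gives a fixed point $\rho_0=\varphi(K)$.

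The eigenvalues $\kappa_j$ of $K$ satisfy $\sum_j\kappa_j\varphi(\kappa_j)=\operatorname{tr}(\rho_0K)\le m$. Claim 1 follows because $\varphi$ vanishes below $m$. Claims 2 and 3 follow because $\kappa\varphi(\kappa)\le1/16$, with equality for $\kappa\ge2m$. $\blacksquare$

The next lemma is the core of the lower bound.

**Lemma 9 (Low variance forces low density).** *Let $W$ be a finitely supported random $m$-query map, where $m\ge1$, and let $T=\mathbb EW$. Suppose $\mathbb E\|(W-T)A\|_F^2\le\varepsilon\|A\|_F^2$ for all $A$. Then there are projectors $U,V$ with*
$$\operatorname{rk}U+\operatorname{rk}V\le48m,\qquad\delta(T,U,V)\le584\,\varepsilon m.$$

*Proof.* *Step 1 (Weights).* Put $n=\max(n_1,n_2)$. Choose $\eta>0$ with $\eta n\le1$ and $5\eta n\|T\|^2\le\varepsilon$. Apply Lemma 8 to $Y$ to get $\rho_0,K$, and to $X$ to get $\rho_0',K'$. Let $U_0,V_0$ be the spectral projectors of $K,K'$ for eigenvalues above $2m$.

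Fix projectors $P\preceq U_0^\perp$ and $Q\preceq V_0^\perp$, and put $t=\max(\operatorname{rk}P+\operatorname{rk}Q,\,32m)$. Steps 2 and 3 will show
$$\|T(P\otimes Q)\|_{HS}^2\le292\,\varepsilon mt. \tag{4}$$

Define
$$\rho=\rho_0+P/t,\qquad F=[\rho^{1/2},\ \sqrt\eta\,I],\qquad F_0=[\rho^{1/2},\ 0],\qquad\Theta=F^\top K_Y(FF^\top)F.$$
Then $\Theta$ is the projector onto the range of $F^\top Y$. Since $\|PKP\|\le2m$, Lemma 8 gives
$$\operatorname{tr}\rho\le2,\qquad\mathbb EK_Y(FF^\top)\preceq K,\qquad\|K^{1/2}\rho K^{1/2}\|\le\tfrac1{16}+\tfrac{2m}t\le\tfrac18. \tag{5}$$
Define primed objects in the same way from $X$ and $Q$. Set
$$\tilde W=W(F\otimes F'),\qquad\tilde T=T(F\otimes F'),\qquad\tilde T_0=T(F_0\otimes F_0'),\qquad\Lambda=I-\Theta^\perp\otimes\Theta'^\perp.$$
The map $\Lambda$ is a projector, and $\Lambda\preceq\Theta\otimes I+I\otimes\Theta'$. Because $Y^\top F\Theta^\perp=0$ and $X^\top F'\Theta'^\perp=0$, the definition of an $m$-query map gives
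$$\tilde W=\tilde W\Lambda. \tag{6}$$

*Step 2 (The weighted map is small).* Write $|Z|=(\mathbb E\|Z\|_{HS}^2)^{1/2}$. Apply the variance hypothesis to each outer product of a column of $F$ with a column of $F'$. This gives
$$|\tilde W-\tilde T|^2\le\varepsilon\|F\|_F^2\|F'\|_F^2\le9\varepsilon.$$
By the choice of $\eta$,
$$|\tilde T-\tilde T_0|^2\le\|T\|^2\big(\|F\|_F^2\|F'\|_F^2-\|F_0\|_F^2\|F_0'\|_F^2\big)\le5\eta n\|T\|^2\le\varepsilon.$$

Since $F_0F^\top=\rho$, (5) gives $\mathbb E[F_0\Theta F_0^\top]\preceq\rho K\rho\preceq\rho/8$, and likewise with primes. By (1),
$$|\tilde T_0\Lambda|^2\le|T(F_0\Theta\otimes F_0')|^2+|T(F_0\otimes F_0'\Theta')|^2\le\tfrac14|\tilde T_0|^2\le\tfrac14|\tilde T|^2.$$

By (6),
$$\tilde T=(\tilde T-\tilde W)(I-\Lambda)+(\tilde T-\tilde T_0)\Lambda+\tilde T_0\Lambda.$$
Therefore $|\tilde T|\le4\sqrt\varepsilon+\frac12|\tilde T|$, so $|\tilde T|^2\le64\varepsilon$. As $\mathbb E\tilde W=\tilde T$,
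$$|\tilde W|^2=|\tilde T|^2+|\tilde W-\tilde T|^2\le73\varepsilon. \tag{7}$$

*Step 3 (Removing the weights).* Put $J=F^\top(FF^\top)^{-1}P$, and define $J'$ likewise. Then $FJ=P$. Since $FF^\top\succeq P/t+\eta I$, we have $J^\top J\preceq tI$. Moreover,
$$\mathbb E[J^\top\Theta J]=P\,\mathbb EK_Y(FF^\top)\,P\preceq2mI.$$
With $\mathcal J=J\otimes J'$, it follows that
$$\mathbb E[\mathcal J^*\Lambda\mathcal J]\preceq\mathbb E[J^\top\Theta J]\otimes J'^\top J'+J^\top J\otimes\mathbb E[J'^\top\Theta'J']\preceq4mt\,I.$$
No independence between $X$ and $Y$ is used here.

Let $Z=T(P\otimes Q)$. By (6), $Z=\mathbb E[\tilde W\Lambda\mathcal J]$. Cauchy–Schwarz and (7) give
$$\|Z\|_{HS}^2=\mathbb E\langle Z\mathcal J^*\Lambda,\tilde W\rangle\le|Z\mathcal J^*\Lambda|\,|\tilde W|\le\sqrt{4mt}\,\|Z\|_{HS}\sqrt{73\varepsilon}.$$
This proves (4).

*Step 4 (Small dense pairs).* Call a pair $P\preceq U_0^\perp$, $Q\preceq V_0^\perp$ *dense* if
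$$\|T(P\otimes Q)\|_{HS}^2\ge584\,\varepsilon m(\operatorname{rk}P+\operatorname{rk}Q).$$
The zero pair is dense. Choose a dense pair $(P_1,Q_1)$ with the largest rank sum $j$. By (4), $2j\le\max(j,32m)$, so $j\le16m$.

Put $U=U_0+P_1$ and $V=V_0+Q_1$. Their ranks sum to at most $48m$. Suppose $P\preceq U^\perp$, $Q\preceq V^\perp$ is a dense pair with positive rank sum. By (1), $(P+P_1,Q+Q_1)$ is also dense, contradicting maximality. Hence $\delta(T,U,V)\le584\varepsilon m$. $\blacksquare$

### B.2 Proof of Theorem 1

*Lower bound.* Let $m=\mathrm{mv}(\mathcal L,\varepsilon/100)$, which is at least $1$ because $\mathcal L\ne0$. Take $W$ from Lemma 7 and put $T=\mathbb EW$. Then $T$ is the identity on $\mathcal L$, and for all $A$,
$$\|(T-\Pi)A\|_F^2+\mathbb E\|(W-T)A\|_F^2=\mathbb E\|(W-\Pi)A\|_F^2\le\varepsilon\|A\|_F^2.$$
So $\|T-\Pi\|^2\le\varepsilon$, and Lemma 9 applies. The resulting $\varepsilon$-design shows $w\le48m+584m=632m$.

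*Upper bound.* Algorithm 1 makes
$$\operatorname{rk}U+\operatorname{rk}V+2\sum_\ell m_\ell=O\big(\operatorname{rk}U+\operatorname{rk}V+\delta/\varepsilon+(1+\delta)\log2q\big) \tag{8}$$
queries. An optimal design has $\delta\le\varepsilon w$, which gives the stated count.

By Proposition 2 and Markov's inequality, with probability at least $1-\frac1{12}-\frac14=\frac23$ we have both $\|M\|\le\frac12$ and $\|z\|_F\le\frac83\sqrt\varepsilon\,\mathrm{OPT}$. Then (2) gives
$$\|A-\hat A\|_F^2\le\Big(1+\big(1+\tfrac{16}3\big)^2\varepsilon\Big)\mathrm{OPT}^2\le(1+41\varepsilon)\,\mathrm{OPT}^2.\qquad\blacksquare$$

### B.3 Proof of Proposition 2

Round $\ell$ adds $T_\ell E$ to the current estimate, where $T_1,\dots,T_L$ are independent random linear maps. By (F1) and (3), $\mathbb ET_\ell=T$ and, for fixed $E$,
$$\mathbb E\|(T_\ell-T)E\|_F^2\le\frac2{m_\ell}\sum_i\big(\|R_i^\top E\|_F^2+\|EC_i^\top\|_F^2\big)\le\frac{4\delta}{m_\ell}\|E\|_F^2. \tag{9}$$
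The factor $4\delta/m_\ell$ is at most $1/16$. For $\ell=L$ it is also at most $\varepsilon/(1+\varepsilon)$.

Put $N=A-TA$, so that $TN=0$. If the deflation error before round $\ell$ is $e_{\ell-1}\in\mathcal L$, then $E=N+e_{\ell-1}$ and $TE=e_{\ell-1}$. Hence
$$e_\ell=(T-T_\ell)(N+e_{\ell-1}).$$
A cycle therefore acts as $e\mapsto Me+z$, where $M=(T-T_L)\cdots(T-T_1)|_{\mathcal L}$ and $z$ is the value of $e_L$ when $e_0=0$.

Applying (9) successively to each $B_i$ gives $\mathbb E\|M\|_{HS}^2\le q\,16^{-L}\le1/48$. Thus $\Pr(\|M\|>\frac12)\le\frac1{12}$.

For $z$, start from $e_0=0$ and let $b_\ell=(\mathbb E\|e_\ell\|_F^2)^{1/2}$. Within one cycle, $e_{\ell-1}$ is independent of $T_\ell$. So $b_\ell\le(\|N\|_F+b_{\ell-1})/4$, which gives $b_\ell\le\|N\|_F/3$. The last round gives
$$b_L\le\sqrt{\tfrac\varepsilon{1+\varepsilon}}\cdot\tfrac43\|N\|_F\le\tfrac43\sqrt\varepsilon\,\mathrm{OPT}.$$

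When $\|M\|\le\frac12$, repeated cycles converge to $(I-M)^{-1}z$. This last step is deterministic, so reusing the probes causes no dependence problem. $\blacksquare$

### B.4 Proof of Proposition 3

For an optimal solution of the program and any projectors $P,Q$,
$$\sum_i\|PG_iQ\|_F^2\le2\sum_i\|PR_i\|_F^2+2\sum_i\|C_iQ\|_F^2\le2\sigma(\operatorname{rk}P+\operatorname{rk}Q).$$
Hence $w\le2\sigma/\varepsilon$.

Conversely, take an optimal design with density $\delta$ and $h=\operatorname{rk}U+\operatorname{rk}V$. Decompose
$$P\otimes Q=U^\perp P\otimes V^\perp Q+UP\otimes Q+U^\perp P\otimes VQ,$$
and let $r=\operatorname{rk}P+\operatorname{rk}Q$. After composing with $T$, the first term has squared Hilbert–Schmidt norm at most $\delta r$. This follows from (1), by comparison with the projectors onto the ranges of $U^\perp P$ and $V^\perp Q$. Each other term has squared norm at most $\|T\|^2hr$.

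So $\delta(T,0,0)\le2\delta+8(1+\varepsilon)h\le8(1+\varepsilon)w$, and Lemma 6 finishes the proof. $\blacksquare$

### B.5 Proof of Corollary 4

*Upper bound.* Take $T=\Pi$, and let $U,V$ be the coordinate projectors of an optimal deleted set. Repeatedly removing a vertex of minimum degree assigns each remaining edge to an endpoint, with at most $d_h$ edges per vertex. For $P\preceq U^\perp$ and $Q\preceq V^\perp$, this gives
$$\|\Pi(P\otimes Q)\|_{HS}^2=\sum_{(i,j)\in S}P_{ii}Q_{jj}\le d_h(\operatorname{rk}P+\operatorname{rk}Q).$$
Now apply (8) at accuracy $\varepsilon/41$.

*Lower bound.* Take any $100\varepsilon$-design, so that $\|T\|\le11$. Delete the rows with $U_{ii}>1/2500$ and the columns with $V_{jj}>1/2500$. This removes $h\le2500(\operatorname{rk}U+\operatorname{rk}V)$ vertices.

For a surviving edge $(i,j)$, the matrix $Z_{ij}=U^\perp e_ie_j^\top V^\perp$ is within $2/50$ of $e_ie_j^\top$ in Frobenius norm. Since $T$ fixes $e_ie_j^\top$, we get $\|TZ_{ij}\|_F\ge1/2$.

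If $d_h>0$, some surviving subgraph on rows $I$ and columns $J$ has at least $d_h(|I|+|J|)/2>0$ edges. Let $P,Q$ project onto the spans of $\{U^\perp e_i\}_{i\in I}$ and $\{V^\perp e_j\}_{j\in J}$. By monotonicity in (1),
$$\|T(P\otimes Q)\|_{HS}^2\ge\sum_{i\in I,\,j\in J}\|TZ_{ij}\|_F^2\ge d_h(|I|+|J|)/8.$$
Thus $\delta\ge d_h/8$, and $w(\mathcal L_S,100\varepsilon)\ge cD$. Apply Theorem 1. $\blacksquare$

### B.6 Proof of Proposition 5

Take $d\ge50$ and $p=ad$. Let $\mathcal L$ consist of the maps $x\mapsto f\wedge x$ on $\mathbb R^{p+d}$, for $f\in\bigwedge^p\mathbb R^{p+d}$. Then $q=\binom{p+d}d\le(e(a+1))^d$.

For a $p$-element set $S$, the normalized basis matrix $B_S$ has entries $\pm d^{-1/2}$ at the positions $(S\cup\{j\},j)$ with $j\notin S$. These matrices have disjoint supports, and $\sum_SB_SB_S^\top=\frac{p+1}dI$. Hence $\delta(\Pi,0,0)\le2a$, which gives the bound on $w$.

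Put $m=\lfloor p/2\rfloor$ and fix at most $m$ queries on each side. Choose independent vectors $x_1,\dots,x_m$ whose span contains the right queries. Every $f$ divisible by $x_1\wedge\dots\wedge x_m$ returns zero on these queries. Such $f$ form a space of dimension
$$\binom{p-m+d}d\ge\binom{p-m+3}3>\frac{p^3}{48}>p^2.$$
The left queries impose at most $m(p+d)\le p^2$ linear conditions. Some nonzero member of $\mathcal L$ therefore returns zero on all the queries, so no $m$-query map is the identity on $\mathcal L$.

By Lemma 7, for every $\varepsilon>0$,
$$\mathrm{mv}(\mathcal L,\varepsilon)\ge\frac{ad}2\ge\frac{a\ln q}{2\ln(e(a+1))}.\qquad\blacksquare$$
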